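\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FF}{\mathsf{FairFront}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\SP}{\mathsf{SP}}
\newcommand{\EO}{\mathsf{EO}}
\newcommand{\OAE}{\mathsf{OAE}}
\newcommand{\bal}{\bm{\alpha}}
\DeclareMathOperator{\tr}{tr}

\title{Truncating Blackwell's Conditions:\\ Sharp Bounds for the Fairness Pareto Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

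\begin{document}
\maketitle

\begin{abstract}
Wang, He, Gao and Calmon characterized the group-wise confusion matrices that classifiers can achieve by an infinite hierarchy of convex constraints. Level $k$ of the hierarchy uses test functions with $k$ linear pieces. We determine the worst-case error of every level. For $C$ classes and $k\le C$, a matrix that passes level $k$ lies entrywise within $2(1-k/C)/\sqrt{k}$ of an achievable matrix, for every data distribution and any number of groups. This is optimal up to an absolute constant for all $k$ and $C$. At fairness tolerance $\alpha$, the worst-case amount by which level $k$ overestimates the fairness Pareto frontier has order $(1-k/C)/(1+\alpha\sqrt{k})$, and it is exactly $1-k/C$ when $\alpha=0$. Two groups suffice for the lower bounds. Thus approximate fairness can be analyzed with a number of pieces that is independent of the numbers of classes and groups, while exact fairness needs almost one piece per class. Finally, we describe all sequences of frontier values that the hierarchy can produce.
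\end{abstract}

\section{Introduction}

A fairness intervention should be judged against what the data allow. \citet{wang2023} make this precise through the \emph{fairness Pareto frontier}, the largest accuracy of any classifier that meets given group fairness constraints. Accuracy and the usual fairness metrics depend on a classifier only through its group-wise confusion matrices. The frontier is therefore the value of an optimization over the set $\cC$ of achievable matrices.

The main result of \citet[Theorem~1]{wang2023} writes $\cC$ as the intersection of a decreasing sequence $\cC_1\supseteq\cC_2\supseteq\cdots$. The set $\cC_k$ imposes Blackwell's convex-order inequality for all maxima of $k$ linear functions. Their algorithm fixes $k$ and converges to the relaxed frontier $\FF_k$, in which $\cC_k$ takes the place of $\cC$. They leave the effect of $k$ open, and conjecture that $k=AC$ is enough for $A$ groups and $C$ classes. This conjecture follows from a classical fact about experiments, which gives $\cC_C=\cC$ (Lemma~\ref{lem:blackwell}). Neither that fact nor their theorem bounds the error of a lower level. We ask:

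\begin{center}
\emph{By how much can $k$ linear pieces overstate what a classifier is able to do?}
\end{center}

Our main result is a quantitative form of their characterization (Theorem~\ref{thm:main}). We round any matrix in $\cC_k$ to a classifier and change no entry by more than
\[
\frac{2}{\sqrt{k}}\Big(1-\frac{k}{C}\Big).
\]
The bound does not involve the feature space, the number of groups, or the probability of the rarest group. It vanishes at $k=C$, which recovers the exact characterization, and it never exceeds $2/\sqrt{k}$, however many classes there are. We also prove a lower bound of the same order for every pair $(k,C)$.

The frontier can be much more sensitive than the set $\cC$, because a tight fairness constraint magnifies small entrywise errors. We show that the worst-case gap between $\FF_k$ and the true frontier at tolerance $\alpha$ is
\[
\Theta\Big(\frac{1-k/C}{1+\alpha\sqrt{k}}\Big),
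\]
with absolute constants, and that it equals $1-k/C$ under exact fairness (Theorem~\ref{thm:gap}). Lastly, we characterize the possible sequences $(\FF_2,\dots,\FF_C)$ (Theorem~\ref{thm:profile}). In particular, the hierarchy can stay constant from level $2$ to level $C-1$ and still drop at level $C$.

\subsection*{Related Work}

\citet{blackwell1953} introduced the comparison of experiments by decision problems with $k$ actions; see \citet{torgersen1991} for the general theory. Membership in $\cC_k$ is such a comparison. It is known that $k$ actions suffice when the dominated experiment has at most $k$ outcomes \citep[Lemma~14]{bertschinger2014}. It is also known that the orders differ for different $k$, by unpublished work of Stein that Blackwell cites. We claim neither fact. The case $k=2$ has been studied as the zonotope order and as the linear convex order \citep{bertschinger2014,chen2025,pinelis2025}. Our contribution is the size of the error at every level and its interaction with fairness constraints. To our knowledge, neither was known.

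In fair classification, the relaxation of \citet{kim2020}, which allows all transition matrices, is level $k=1$. Optimal fair classifiers in the multiclass setting are described by \citet{yang2020}, \citet{narasimhan2022}, \citet{xian2024} and \citet{zhang2026}. Recent work also characterizes the frontier for binary decisions \citep{wilms2026}, estimates it from soft labels \citep{sharma2026}, and compares experiments by constrained risks \citep{vanrooyen2026}. Those results concern the unrelaxed problem, whereas ours concern the levels strictly between $1$ and $C$.

We borrow several ideas. Merging classes at random and averaging the resulting classifiers is the method of \citet{medini2019}. The last step of our rounding is Euclidean projection onto the simplex, also called sparsemax \citep{martins2016}. The factor $(k-1)/(C-1)$ in Proposition~\ref{prop:shrink} is the threshold at which a noisy $C$-state channel can be simulated by a noiseless $k$-state channel \citep[Corollary~3.2]{frenkel2021}; see also \citet{doolittle2021}. Our exclusion channel is modeled on the three-state erasure example of \citet[Example~18]{bertschinger2014}. Our list channel is decoded by a form of contention resolution \citep{feige2006}.

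\section{Preliminaries}

We recall the setting of \citet{wang2023} and the part of Blackwell's theory that we use.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\Delta_m$ for the probability simplex on $[m]$, and $\cT(m|n)$ for the set of $n\times m$ row-stochastic matrices. The norm $\|P\|_\infty$ is the largest absolute value of an entry of $P$. The matrix $U$ has $C$ columns and all entries equal to $1/C$; its number of rows will be clear from context. For a matrix $P$ with $C$ columns and a partition $\pi$ of $[C]$, the matrix $P^\pi$ has one column for each block $B\in\pi$, namely the sum of the columns of $P$ indexed by $B$.

The data consist of features $X$ in a measurable space $\cX$, a group $S\in[A]$, and a label $Y\in[C]$, where $C\ge2$. We call $\theta=(s,y)$ a state, assume that $\mu_\theta=\Pr(S=s,Y=y)$ is positive, and write $\E_\theta$ for expectation given the state. Let $\Lambda=\mathsf{diag}(\mu)$, and let $g(x)\in\Delta_{AC}$ be the posterior distribution of the state given $X=x$.

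\subsection*{Comparisons of Experiments}

A matrix $M\in\cT(m|AC)$ is \emph{achievable} if $M_{\theta,i}=\E_\theta[h_i(X)]$ for some measurable rule $h:\cX\to\Delta_m$. The set of achievable matrices with $C$ columns is $\cC$.

\begin{defn}[\citealp{wang2023}]
The set $\cC_k$ consists of the matrices $P\in\cT(C|AC)$ whose columns $p_1,\dots,p_C$ satisfy
\begin{equation}\label{eq:level}
\sum_{j=1}^C\max_{i\in[k]}a_i^T\Lambda p_j\le\E\Big[\max_{i\in[k]}a_i^Tg(X)\Big]
\qquad\text{for all }a_1,\dots,a_k\in[-1,1]^{AC}.
\end{equation}
\end{defn}

These sets are compact and convex, and they decrease with $k$. The next lemma is classical. We include a proof in Appendix~\ref{app:background}.

\begin{lem}[after \citealp{blackwell1953}]\label{lem:blackwell}
Let $P\in\cT(C|AC)$.
\begin{itemize}
\item[(i)] $P\in\cC_k$ if and only if $P^\pi$ is achievable for every partition $\pi$ of $[C]$ into at most $k$ blocks.
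\item[(ii)] $\cC_k=\cC$ for $k\ge C$.
\item[(iii)] If $P\in\cC_k$ and $R\in\cT(C|C)$ has at most $k$ nonzero columns, then $PR\in\cC$.
\end{itemize}
\end{lem}

Merging columns preserves achievability. To show that $P^\pi$ is achievable, we may therefore replace $\pi$ by any refinement.

\subsection*{Group Fair Classification}

The accuracy of $P$ is $\acc(P)=\sum_{s,y}\mu_{s,y}P_{(s,y),y}$. With $\mu_{y|s}=\Pr(Y=y\mid S=s)$, the violations of statistical parity, equalized odds, and overall accuracy equality are
\begin{align*}
\SP(P)&=\max_{s,s',j}\Big|\sum_y\big(\mu_{y|s}P_{(s,y),j}-\mu_{y|s'}P_{(s',y),j}\big)\Big|,\\
\EO(P)&=\max_{s,s',y,j}\big|P_{(s,y),j}-P_{(s',y),j}\big|,\\
\OAE(P)&=\max_{s,s'}\Big|\sum_y\big(\mu_{y|s}P_{(s,y),y}-\mu_{y|s'}P_{(s',y),y}\big)\Big|.
\end{align*}
Each metric $\mathsf{M}$ among these compares two weighted averages of entries. Hence, for $\lambda\in[0,1]$,
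\begin{equation}\label{eq:metric}
\mathsf{M}(\lambda P+(1-\lambda)U)=\lambda\,\mathsf{M}(P),\qquad
|\mathsf{M}(P)-\mathsf{M}(Q)|\le2\|P-Q\|_\infty .
\end{equation}
For tolerances $\bal=(\alpha_{\SP},\alpha_{\EO},\alpha_{\OAE})\in[0,1]^3$, let
\[
\FF_k(\bal)=\max\{\acc(P): P\in\cC_k,\ \SP(P)\le\alpha_{\SP},\ \EO(P)\le\alpha_{\EO},\ \OAE(P)\le\alpha_{\OAE}\}.
\]
The frontier $\FF(\bal)$ is defined in the same way with $\cC$ in place of $\cC_k$. A tolerance equal to $1$ removes its constraint. Since $U$ is always feasible, all these values are at least $1/C$.

\section{Fairness Pareto Frontier with $k$ Pieces}

We first bound the distance from $\cC_k$ to $\cC$. We then pass to the frontier, and finally compare all levels with one another. The proofs are in Appendix~\ref{app:proofs}. Throughout, $1\le k\le C$ and
\[
\delta=1-\frac{k}{C}.
\]

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for all $A\ge1$ and $1\le k\le C$.
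\begin{itemize}
\item[(a)] For every data distribution and every $P\in\cC_k$, there is $Q\in\cC$ with
\[
-\frac{2\delta}{\sqrt{k}}\le Q_{\theta,j}-P_{\theta,j}\le\frac{2\delta}{k}\qquad\text{for all }\theta\text{ and }j.
\]
\item[(b)] There are a data distribution with finite $\cX$ and a matrix $P\in\cC_k$ such that $\|P-Q\|_\infty\ge c\,\delta/\sqrt{k}$ for every $Q\in\cC$.
\end{itemize}
\end{thm}

The matrix $Q$ in part (a) comes from the following classifier.

\begin{alg}[Rounding a matrix $P\in\cC_k$]\label{alg:round}\
\begin{enumerate}
\item Let $\pi$ be uniform over the partitions of $[C]$ into $k$ blocks of sizes $\lfloor C/k\rfloor$ or $\lceil C/k\rceil$. For each such partition, fix a rule $h^\pi$ that achieves $P^\pi$.
\item Given $x$, let $u_j(x)$ be the probability, over $\pi$ and a block $B\sim h^\pi(x)$, that $j\in B$.
\item Predict $j$ with probability $h_j(x)=(u_j(x)-\tau(x))_+$, where
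\[
\tau(x)=\max_{\emptyset\ne T\subseteq[C]}\frac{\sum_{j\in T}u_j(x)-1}{|T|}.
\]
\end{enumerate}
\end{alg}

The scores $u_j$ have nearly the right conditional means, but they sum to about $C/k$. Dividing by this sum would lose a factor of about $C/k$. The point is that subtracting a small common threshold is enough. A fixed set of labels has few collisions under a random partition. So no choice of block, even one that depends on $x$ and $\pi$, can often contain several of these labels.

Algorithm~\ref{alg:round} may increase fairness violations slightly. The next operation never increases them, at a larger cost in accuracy.

\begin{prop}\label{prop:shrink}
Let $1\le k\le l\le C$ with $l\ge2$, and put $\lambda=(k-1)/(l-1)$. If $P\in\cC_k$, then $\lambda P+(1-\lambda)U\in\cC_l$.
\end{prop}

The better of these two operations is optimal up to a constant factor.

\begin{defn}
For fixed $A$ and $C$, let $\Gap_k(\bal)$ be the supremum of $\FF_k(\bal)-\FF(\bal)$ over all data distributions with $A$ groups and $C$ classes.
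\end{defn}

\begin{thm}\label{thm:gap}
Let $A\ge2$ and $1\le k\le C$, and let $\alpha$ be the smallest coordinate of $\bal\in[0,1]^3$. Then
\[
\Gap_k(\bal)\le\min\Big\{\delta,\ \frac{7\delta}{1+\alpha\sqrt{k}}\Big\}.
\]
If $\alpha=\alpha_{\EO}$ or $\alpha=\alpha_{\OAE}$, then, for an absolute constant $c>0$,
\[
\Gap_k(\bal)\ge\frac{c\,\delta}{1+\alpha\sqrt{k}}.
\]
If $\alpha_{\EO}=0$ or $\alpha_{\OAE}=0$, then $\Gap_k(\bal)=1-k/C$.
\end{thm}

The lower bound covers equalized odds alone, overall accuracy equality alone, all three constraints at a common tolerance, and the unconstrained problem.

\begin{cor}\label{cor:pieces}
In the setting of Theorem~\ref{thm:gap}, suppose that $\alpha\in\{\alpha_{\EO},\alpha_{\OAE}\}$ and $0<\varepsilon\le c/4$. The least $k$ with $\Gap_k(\bal)\le\varepsilon$ is
\[
\Theta\big(\min\{C,(\alpha\varepsilon)^{-2}\}\big).
\]
For $\alpha=0$ and every $\varepsilon\in[0,1)$, it is exactly $\lceil(1-\varepsilon)C\rceil$.
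\end{cor}

\begin{rem}
The experiments of \citet{wang2023} use $k=6$ and at most five classes. By Lemma~\ref{lem:blackwell}(ii), truncation causes no error there. With $60$ classes and exact equalized odds, the same choice of $k$ can overstate the best accuracy by any amount below $0.9$.
\end{rem}

One might hope to stop increasing $k$ once successive values agree. Our last theorem lists every relation that holds among the levels, and it shows that such agreement does not imply exactness.

\begin{thm}\label{thm:profile}
Let $v_2,\dots,v_C$ be real numbers with $v_2<1-1/C$. The following are equivalent.
\begin{itemize}
\item[(i)] There are a data distribution with $C$ classes and tolerances $\bal$ such that $\FF_k(\bal)=1/C+v_k$ for $k=2,\dots,C$.
\item[(ii)] $v_2\ge v_3\ge\dots\ge v_C\ge0$ and $v_2\le2v_3\le\dots\le(C-1)v_C$.
\end{itemize}
In (i), one can take $C$ groups, finite $\cX$, and the single constraint $\OAE=0$.
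\end{thm}

The case $v_2=1-1/C$ is simple. If a matrix in $\cC_2$ has accuracy $1$, then by Lemma~\ref{lem:blackwell} each event $\{Y=j\}$ is almost surely determined by $X$. All levels then equal $1$.

\section{Worst-Case Distributions}

All our lower bounds come from two channels whose input is a uniform label. For $M\in\cT(C|C)$, define the \emph{advantage}
\[
\adv(M)=\frac{\tr M-1}{C-1}.
\]
It is affine in $M$, is at most $1$, and vanishes when all rows of $M$ agree. Under a uniform label, $M$ has accuracy $1/C+(1-1/C)\adv(M)$. For $t\in[0,1]$, the matrix $K_t=tI+(1-t)U$ has advantage $t$.

\begin{defn}
Let $W$ be a channel from $[C]$ to a finite alphabet, viewed as a row-stochastic matrix. Put $\beta(W)=\max_H\adv(WH)$, where $H$ ranges over row-stochastic matrices with $C$ columns. We say that $W$ \emph{$k$-simulates} $M\in\cT(C|C)$ if, for every partition $\pi$ of $[C]$ into at most $k$ blocks, $M^\pi=WH^\pi$ for some row-stochastic $H^\pi$.
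\end{defn}

Guessing the most likely input for each output gives
\begin{equation}\label{eq:beta}
1+(C-1)\beta(W)=\sum_x\max_yW(x|y).
\end{equation}
We look for channels that $k$-simulate a matrix whose advantage exceeds $\beta(W)$.

\subsection{An Exclusion Channel}

For $2\le r\le C$, put $\omega=r^{-2}$ and $\phi_l(y)=\frac1r\ind{y\le r}-\ind{y=l}$ for $l\in[r]$. Since $\sum_l\phi_l(y)=0$, the formulas
\[
W_r(l|y)=\omega\,(1+\phi_l(y))\quad(l\in[r]),\qquad W_r(0|y)=1-r\omega
\]
define a channel. The output $l\ge1$ is evidence against the label $l$.

\begin{lem}\label{lem:exclusion}
We have $\beta(W_r)=\omega/(C-1)$. For $2\le k\le r$, the channel $W_r$ $k$-simulates a matrix of advantage $\frac{r-1}{k-1}\beta(W_r)$. When $r=C$, this matrix is $K_t$ with $t=\omega/(k-1)$.
\end{lem}

The ratio of the two advantages is as large as Proposition~\ref{prop:shrink} allows, but both are tiny. An exact fairness constraint can amplify their difference to a constant. At positive tolerance we need a channel with a large additive gap.

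\subsection{A List Channel}

The second channel either erases the label or hides it in a random list whose length has order $\sqrt{k}$. At this length, two listed labels start to fall in the same block of a partition into $k$ blocks. A rule that only has to name a block can exploit these collisions, while a rule that names a label cannot. The difficulty is to use the collisions while matching every entry of $K_t^\pi$ exactly, for every partition $\pi$.

\begin{lem}\label{lem:list}
There is an absolute constant $c_0>0$ with the following property. For all $1\le k<C$, there are a channel $W$ and a number $t\in(0,1/\sqrt{k}\,]$ such that $W$ $k$-simulates $K_t$ and
\[
t-\beta(W)\ge c_0\,\delta/\sqrt{k}.
\]
\end{lem}

\section{Final Remarks}

The characterization of \citet{wang2023} degrades gradually when it is truncated. On the order of $\varepsilon^{-2}$ pieces describe the achievable confusion matrices to entrywise precision $\varepsilon$, for any numbers of classes and groups. The same holds for the frontier at a fixed positive tolerance. Exact fairness is different: in the worst case, each missing piece costs $1/C$ in accuracy.

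Our results measure the strength of the constraints at the population level. They do not address the estimation of $g$ or the running time of a solver. We have not optimized the lower-bound constants, which are small. Two special cases also remain open at small tolerances: the case where statistical parity is the only tight constraint, and the case where $X$ is required to determine $S$. Our upper bounds hold in both, and the proof of Theorem~\ref{thm:main}(b) gives a gap of order $\delta/\sqrt{k}$ in both. We do not know the right dependence on $\alpha$ in either.

\begin{thebibliography}{99}

\bibitem[Bertschinger and Rauh(2014)]{bertschinger2014}
Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. arXiv:1401.3146.

\bibitem[Blackwell(1953)]{blackwell1953}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2):265--272.

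\bibitem[Chen(2025)]{chen2025}
Chen, K. (2025). Experiments in the linear convex order. arXiv:2502.06530.

\bibitem[Doolittle and Chitambar(2021)]{doolittle2021}
Doolittle, B. and Chitambar, E. (2021). Certifying the classical simulation cost of a quantum channel. \emph{Physical Review Research}, 3:043073.

\bibitem[Feige and Vondr\'ak(2006)]{feige2006}
Feige, U. and Vondr\'ak, J. (2006). Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Frenkel(2021)]{frenkel2021}
Frenkel, P.~E. (2021). Classical simulations of communication channels. arXiv:2101.10985.

\bibitem[Kim et~al.(2020)]{kim2020}
Kim, J.~S., Chen, J., and Talwalkar, A. (2020). FACT: A diagnostic for group fairness trade-offs. In \emph{International Conference on Machine Learning}.

\bibitem[Martins and Astudillo(2016)]{martins2016}
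Martins, A. and Astudillo, R. (2016). From softmax to sparsemax: A sparse model of attention and multi-label classification. In \emph{International Conference on Machine Learning}.

\bibitem[Medini et~al.(2019)]{medini2019}
Medini, T., Huang, Q., Wang, Y., Mohan, V., and Shrivastava, A. (2019). Extreme classification in log memory using count-min sketch: A case study of Amazon search with 50M products. arXiv:1910.13830.

\bibitem[Narasimhan et~al.(2022)]{narasimhan2022}
Narasimhan, H., Ramaswamy, H.~G., Tavker, S.~K., Khurana, D., Netrapalli, P., and Agarwal, S. (2022). Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.

\bibitem[Pinelis(2025)]{pinelis2025}
Pinelis, I. (2025). Does the convex order between the distributions of linear functionals imply the convex order between the probability distributions over $\mathbb{R}^d$? arXiv:2510.04269.

\bibitem[Sharma et~al.(2026)]{sharma2026}
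Sharma, M., Ko\c{c}, O., Deshpande, A., Ishida, T., Niu, G., Shah, R.~R., and Sugiyama, M. (2026). Practical estimation of the Bayes optimal fairness-accuracy tradeoff with soft labels. arXiv:2611.06027.

\bibitem[Torgersen(1991)]{torgersen1991}
Torgersen, E. (1991). \emph{Comparison of Statistical Experiments}. Cambridge University Press.

\bibitem[van Rooyen(2026)]{vanrooyen2026}
van Rooyen, B. (2026). Beyond Blackwell: Constrained data processing inequalities. arXiv:2611.00510.

\bibitem[Wang et~al.(2023)]{wang2023}
Wang, H., He, L., Gao, R., and Calmon, F.~P. (2023). Aleatoric and epistemic discrimination: Fundamental limits of fairness interventions. arXiv:2301.11781.

\bibitem[Wilms and Heitz(2026)]{wilms2026}
Wilms, M. and Heitz, C. (2026). Fairness vs performance: Characterizing the Pareto frontier of algorithmic decision systems. arXiv:2605.10604.

\bibitem[Xian and Zhao(2024)]{xian2024}
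Xian, R. and Zhao, H. (2024). A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

\bibitem[Yang et~al.(2020)]{yang2020}
Yang, F., Cisse, M., and Koyejo, S. (2020). Fairness with overlapping groups. arXiv:2006.13485.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Zhang, L., Li, Y., Feng, X., Zhang, J., Yu, F., and Chen, C. (2026). Demystifying the optimal fair classifier in multi-class classification. arXiv:2606.00656.

\end{thebibliography}

\appendix

\section{Technical Background}\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:blackwell}]
Let $\mathcal{D}$ be the set of tuples $(\E[h_i(X)g(X)])_{i\in[k]}$, where $h:\cX\to\Delta_k$ is measurable. It is convex and compact, because it is the image of a weak$^*$ compact convex subset of $(L^\infty)^k$ under a weak$^*$ continuous linear map. Maximizing over $h$ pointwise shows that its support function at $(a_1,\dots,a_k)$ is the right side of \eqref{eq:level}. By Bayes' rule, $\E[h_i(X)g_\theta(X)]=\mu_\theta\E_\theta[h_i(X)]$. So a matrix with columns $m_1,\dots,m_k$ is achievable if and only if $(\Lambda m_i)_{i\in[k]}\in\mathcal{D}$.

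The left side of \eqref{eq:level} equals
\[
\max_{f:[C]\to[k]}\ \sum_{i=1}^k a_i^T\Lambda\sum_{j\in f^{-1}(i)}p_j .
\]
Both sides of \eqref{eq:level} are positively homogeneous, so the $a_i$ may range over $\mathbb{R}^{AC}$. By the separation theorem, $P\in\cC_k$ if and only if, for every $f$, the matrix with columns $\sum_{j\in f^{-1}(i)}p_j$ is achievable. Zero columns do not affect achievability, so (i) follows.

Part (ii) follows from (i), since the partition into singletons refines every other partition. For (iii), choose one entry from each row of $R$ independently, according to that row. This writes $R$ as a convex combination of $0$--$1$ stochastic matrices $R'$ with at most $k$ nonzero columns. Each $PR'$ lies in $\cC$ by (i), and $\cC$ is convex.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:shrink}}

\begin{proof}
It suffices to treat a partition $\pi$ with exactly $l$ blocks. Choose a block $B_0$ with probability $|B_0|/C$, and select $k-1$ of the other $l-1$ blocks uniformly at random. Merge all unselected blocks into $B_0$. The new partition has $k$ blocks, so some rule achieves the corresponding merging of $P$. Apply this rule, and report $B_0$ whenever it outputs the enlarged block.

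Given $B_0$, each other block is selected with probability $\lambda$. So in state $\theta$ the output law is $\lambda$ times row $\theta$ of $P^\pi$, plus a mass $1-\lambda$ at $B_0$. Averaging over $B_0$ shows that $\lambda P^\pi+(1-\lambda)U^\pi$ is achievable. Lemma~\ref{lem:blackwell}(i) completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exclusion}}

\begin{proof}
Since $\max_y\phi_l(y)=1/r$, the right side of \eqref{eq:beta} is $1-r\omega+r\omega(1+1/r)=1+\omega$. This gives $\beta(W_r)$.

Define $M\in\cT(C|C)$ by
\[
M_{y,j}=\frac1r-\frac{\omega}{k-1}\phi_j(y)\quad(j\le r),\qquad M_{y,j}=0\quad(j>r).
\]
Its trace is $1+\omega(r-1)/(k-1)$, so it has the stated advantage. For $r=C$ it equals $K_{\omega/(k-1)}$.

Only the first $r$ columns of $M$ are nonzero. After refining, it therefore suffices to treat a partition of $[r]$ into exactly $k$ blocks. On the output $l\in[r]$, name one of the $k-1$ blocks that do not contain $l$, uniformly at random. On the output $0$, name the block $B$ with probability
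\[
\frac{1}{1-r\omega}\Big(\frac{|B|}{r}-\frac{\omega(r-|B|)}{k-1}\Big).
\]
These numbers are nonnegative because $|B|/r\ge1/r=r\omega$. They sum to $1$ because $\sum_B(r-|B|)=(k-1)r$. On input $y$, the block $B$ is named with probability
\[
\frac{|B|}{r}+\frac{\omega}{k-1}\sum_{l\in[r]\setminus B}\phi_l(y)
=\frac{|B|}{r}-\frac{\omega}{k-1}\sum_{j\in B}\phi_j(y)=\sum_{j\in B}M_{y,j}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:list}}

\begin{proof}
We assume $k\ge2500$ until the last step.

\paragraph{Step 1: parameters.} Put
\[
b=1+\Big\lceil\frac{C}{4k}\Big\rceil,\qquad m=\Big\lceil\frac{C-k}{20b}\Big\rceil,\qquad \sigma=\frac{mb}{C},\qquad q=\frac{2}{\sqrt{(b-1)C}},\qquad L=qC .
\]
If $C\le4k$, then $b=2$. Otherwise $b-1\le C/(2k)$. In both cases,
\begin{equation}\label{eq:b}
\frac{C}{4k}\le b-1\le\frac{C}{k},\qquad C-k(b-1)\ge\frac{C-k}{2}.
\end{equation}
Using also $b\le2(b-1)$, we obtain
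\begin{equation}\label{eq:params}
100\le2\sqrt{k}\le L\le4\sqrt{k},\quad (b-1)q=\frac4L,\quad bq\le0.08,\quad \frac{\delta}{20}\le\sigma\le\frac1{20}+\frac2k\le0.1 .
\end{equation}

Take any partition of $[C]$ into at most $k$ blocks. Cut each block into sets of size $b$, with at most $b-1$ labels left over. By \eqref{eq:b}, this yields at least $(C-k)/(2b)$ sets, and hence at least $m$ sets. So the partition has a refinement $\pi$ that consists of $m$ blocks $B_1,\dots,B_m$ of size $b$ and $n=(1-\sigma)C$ singletons. It suffices to treat such $\pi$. Let $D$ be the set of labels that form singletons.

\paragraph{Step 2: the channel.} Let $\nu$ be the law of a random set $T\subseteq[C]$ that contains each label independently with probability $q$. On input $y$, the channel $V$ outputs a set with law $\nu(\cdot\mid y\in T)$. The channel $W$ applies $V$ with probability $1/2$ and outputs an erasure symbol otherwise.

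Consider the version of $V$ on $d\ge2$ labels. The right side of \eqref{eq:beta} is $(1-(1-q)^d)/q$, so the best advantage is
\[
\psi_d=\frac1{d-1}\sum_{i=1}^{d-1}(1-q)^i=\frac{(1-q)\big(1-(1-q)^{d-1}\big)}{q(d-1)}.
\]
It is attained by naming a uniform element of the list. By symmetry, this rule names $j$ on input $y$ with probability $\psi_d\ind{j=y}+(1-\psi_d)/d$. Since the erasure symbol has no advantage, $\beta(W)=\psi_C/2$.

We have $(1-q)C\le C-1$, $q\le0.04$, and $(1-q)^{C-1}\le e^{-L/2}$. These give
\begin{equation}\label{eq:psiC}
\frac1{2L}\le\psi_C\le\frac1L .
\end{equation}
Since $n\ge C/2$ and $L\ge100$,
\[
(C-1)\psi_C-(n-1)\psi_n=\sum_{i=n}^{C-1}(1-q)^i\le\sigma Ce^{-L/2}\le0.1\,\sigma C\psi_C .
\]
Hence $(n-1)\psi_n\ge(n-1+0.9\,\sigma C)\psi_C$, and so
\begin{equation}\label{eq:psin}
\psi_n\ge(1+0.9\,\sigma)\psi_C .
\end{equation}

Set $\gamma=(1+\sigma/4)\psi_C\le1.025/L$ and $t=\gamma/2$. By \eqref{eq:params} and \eqref{eq:psiC}, we have $t\le1/\sqrt{k}$ and
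\begin{equation}\label{eq:listgap}
t-\beta(W)=\frac{\sigma\psi_C}{8}\ge\frac{\delta}{1280\sqrt{k}} .
\end{equation}
It remains to produce $K_t^\pi$ from the output of $W$.

\paragraph{Step 3: the blocks of size $b$.} Call $B_i$ \emph{active} if $|T\cap B_i|=2$, and let $I_i$ be the indicator of this event. Under $\nu$, the $I_i$ are independent with a common mean $p$. Given that a specified label of $B_i$ lies in $T$, the mean of $I_i$ becomes $p'$. Here
\[
p'=(b-1)q(1-q)^{b-2},\qquad p=\frac{bq}{2}\,p' .
\]
By \eqref{eq:params},
\[
mp\le\frac{mb(b-1)q^2}{2}=2\sigma\le0.2,\qquad p'-p\ge\frac4L\cdot0.92\cdot0.96\ge\frac{3.5}{L}.
\]

Several blocks may be active at once. We choose among them so that the activity of one block does not change the probability of choosing another. Define
\[
\varphi(0)=\frac{1-(m-1)p}{2(1-p)}\in[0,1],\qquad\varphi(1)=\frac12,\qquad\varphi(i)=0\quad(i\ge2),
\]
and let $\bar\varphi=\frac12(1-p)^{m-2}\ge0.4$. For $m\ge2$ and $N\sim\mathrm{Bin}(m-2,p)$, we have $\E\varphi(N+1)=\bar\varphi$ and
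\[
\E\varphi(N)=\tfrac12(1-p)^{m-3}\big(1-(m-1)p+(m-2)p\big)=\bar\varphi .
\]
Let $N_i=\sum_{i'\ne i}I_{i'}$. Then $\varphi(N_i)$ has mean $\bar\varphi$, also after conditioning on any one $I_{i'}$. For $m=1$ the same is true, because $\varphi(0)=\bar\varphi$.

Since $\bar\varphi\,(p'-p)\ge1.4/L\ge\gamma$, the number $\xi=\gamma/(\bar\varphi\,(p'-p))$ lies in $[0,1]$. On seeing $T$, name $B_i$ with probability
\[
f_i(T)=\xi I_i\varphi(N_i).
\]
The sum $\sum_if_i(T)$ equals $\xi\varphi(0)$ if one block is active, $\xi$ if two are, and $0$ otherwise. So it is at most $1$. Conditioning on $y\in T$ keeps the indicators independent and changes the law of at most one of them. Therefore
\begin{equation}\label{eq:big}
\E_\nu[f_i\mid y\in T]=w_0+\gamma\ind{y\in B_i},\qquad
w_0=\xi\bar\varphi p=\frac{\gamma bq}{2-bq}\le0.55\,\frac bC .
\end{equation}
Put $w=mw_0\le0.55\,\sigma$. The blocks $B_i$ thus hold a fraction $\sigma$ of the labels but use at most $0.55\,\sigma$ of the output probability under $\nu$. The saving goes to the singletons.

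\paragraph{Step 4: the singletons.} By \eqref{eq:psin} and $\sigma\le0.1$,
\[
(1-w)\psi_n\ge(1-0.55\,\sigma)(1+0.9\,\sigma)\psi_C\ge\gamma .
\]
So $\xi'=\gamma/((1-w)\psi_n)$ lies in $[0,1]$. If no $B_i$ was named, we name a label in $D$ as follows. With probability $\xi'$, take a uniform element of $T\cap D$, or of $D$ if $T\cap D$ is empty. With probability $1-\xi'$, take a uniform element of $D$.

The $f_i$ depend only on $T\setminus D$, which is independent of $T\cap D$ on every input. Fix $j\in D$. On an input $y\notin D$, by \eqref{eq:big} and symmetry, $j$ is named with probability $(1-w-\gamma)/n$. On an input $y\in D$, it is named with probability
\[
(1-w)\Big(\xi'\psi_n\ind{j=y}+\frac{1-\xi'\psi_n}{n}\Big)=\gamma\ind{j=y}+\frac{1-w-\gamma}{n}.
\]

\paragraph{Step 5: the erasure symbol.} By Steps 3 and 4, our rule for $V$ names each $B\in\pi$ with probability $\gamma\ind{y\in B}+c_B$, where $c_B$ does not depend on $y$. These constants satisfy $\sum_Bc_B=1-\gamma$ and $c_B\le\frac{10}{9}|B|/C$. On an erasure, name $B$ with probability $(2-\gamma)|B|/C-c_B$. These numbers are nonnegative and sum to $1$. In total, $B$ is named with probability
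\[
\frac\gamma2\,\ind{y\in B}+\Big(1-\frac\gamma2\Big)\frac{|B|}{C},
\]
which is the entry $(y,B)$ of $K_t^\pi$. So $W$ $k$-simulates $K_t$.

\paragraph{Step 6: small $k$.} Let $k<2500$. Since $\delta/\sqrt{k}\le1$, it suffices to bound $t-\beta(W)$ below by an absolute constant. For $k=1$, take a constant channel and $t=1$. For $k\ge2$ and $C\ge5000$, use the pair $(W,t)$ built for $2500$ pieces. This channel also $k$-simulates $K_t$, we have $t\le1/50$, and \eqref{eq:listgap} gives $t-\beta(W)\ge1/128000$. Finitely many pairs $(k,C)$ with $2\le k<C<5000$ remain. For each of them, Lemma~\ref{lem:exclusion} with $r=C$ gives $\beta(W_C)<t\le1/\sqrt{k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For $k=C$, part (a) is Lemma~\ref{lem:blackwell}(ii) and part (b) is trivial. Assume $k<C$.

\paragraph{Part (a).} We analyze Algorithm~\ref{alg:round}. The rules $h^\pi$ exist by Lemma~\ref{lem:blackwell}(i). Let $b_1,\dots,b_k$ be the block sizes of $\pi$, so that $\sum_i(b_i-1)=C-k$. Let $\rho$ be the probability that a given label lies in a block of size at least $2$. Let $\kappa$ be the probability that two given distinct labels share a block. Since $b_i\le(C+k-1)/k\le2(C-1)/k$,
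\begin{equation}\label{eq:rhokappa}
\rho=\frac1C\sum_{i:\,b_i\ge2}b_i\le2\delta,\qquad
\kappa=\frac{\sum_ib_i(b_i-1)}{C(C-1)}\le\frac{2\delta}{k}.
\end{equation}

Let $z(x)$ be the probability, over $\pi$ and $B\sim h^\pi(x)$, that $|B|\ge2$. Draw $\pi$ independently of the data. In state $\theta$, the block $B\sim h^\pi(X)$ has the same law as the block of $\pi$ that contains an independent label drawn from row $\theta$ of $P$. Hence
\begin{equation}\label{eq:means}
\E_\theta[u_j(X)]=P_{\theta,j}+\kappa(1-P_{\theta,j}),\qquad\E_\theta[z(X)]=\rho .
\end{equation}

Now fix $x$ and a nonempty set $T\subseteq[C]$. Draw $\pi$ and $B\sim h^\pi(x)$, and let $N=|B\cap T|$. We have $(N-1)_+^2\le N(N-1)$. The latter is at most the number of ordered pairs of distinct labels in $T$ that share a block of $\pi$. This number has mean $\kappa|T|(|T|-1)$, whatever the rules $h^\pi$ are. Moreover, $(N-1)_+=0$ unless $|B|\ge2$. By the Cauchy--Schwarz inequality,
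\[
\sum_{j\in T}u_j(x)-1=\E N-1\le\E\big[(N-1)_+\,\ind{|B|\ge2}\big]\le|T|\sqrt{\kappa z(x)} .
\]
For $T=[C]$ the left side is $\E|B|-1\ge0$. Consequently,
\begin{equation}\label{eq:tau}
0\le\tau(x)\le\sqrt{\kappa z(x)} .
\end{equation}

By the definition of $\tau$, we have $\sum_{j\in T}(u_j-\tau)\le1$ for every $T$, with equality for some $T$. So $\sum_j(u_j-\tau)_+=1$, and $h$ is a measurable classifier. Let $Q\in\cC$ be its matrix. Since $u_j-\tau\le h_j\le u_j$, equations \eqref{eq:means} and \eqref{eq:tau} and Jensen's inequality give
\[
P_{\theta,j}-\sqrt{\kappa\rho}\le Q_{\theta,j}\le P_{\theta,j}+\kappa .
\]
The claim now follows from \eqref{eq:rhokappa}.

\paragraph{Part (b).} Take $(W,t)$ from Lemma~\ref{lem:list}. Let $(S,Y)$ be uniform, let $X_0$ be the output of $W$ on input $Y$, and let $X=(S,X_0)$. Let $P$ equal $K_t$ on the rows of every group. Then $P\in\cC_k$ by Lemma~\ref{lem:blackwell}(i). Any $Q\in\cC$ has advantage at most $\beta(W)$ in every group. Therefore
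\[
\|P-Q\|_\infty\ge\acc(P)-\acc(Q)\ge\Big(1-\frac1C\Big)(t-\beta(W))\ge\frac{c_0\delta}{2\sqrt{k}} .
\]
All three fairness violations of $P$ are zero. So this is also a lower bound on $\FF_k(\bal)-\FF(\bal)$ for every $\bal$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap} and Corollary~\ref{cor:pieces}}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The case $k=C$ is Lemma~\ref{lem:blackwell}(ii), so assume $k<C$.

\paragraph{Upper bound.} Let $P$ attain $\FF_k(\bal)$, and write $\Gamma=\FF_k(\bal)-\FF(\bal)$. By Proposition~\ref{prop:shrink} with $l=C$ and by \eqref{eq:metric}, the matrix $\frac{k-1}{C-1}P+\frac{C-k}{C-1}U$ is feasible for $\FF(\bal)$. Hence
\[
\Gamma\le\frac{C-k}{C-1}\Big(\acc(P)-\frac1C\Big)\le\delta .
\]
Suppose now that $\alpha>0$. Put $e=2\delta/\sqrt{k}$, and use Theorem~\ref{thm:main}(a) to find $Q\in\cC$ with $\|P-Q\|_\infty\le e$. Let $\lambda=\alpha/(\alpha+2e)$. Every $\alpha'\ge\alpha$ satisfies $\lambda(\alpha'+2e)\le\alpha'$, so $\lambda Q+(1-\lambda)U$ is feasible by \eqref{eq:metric}. Its accuracy is at least $\acc(P)-e-(1-\lambda)$. Thus $\Gamma\le3e/\alpha$, that is, $\alpha\sqrt{k}\,\Gamma\le6\delta$. The last inequality also holds for $\alpha=0$. Adding $\Gamma\le\delta$ gives $(1+\alpha\sqrt{k})\Gamma\le7\delta$.

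\paragraph{A distribution that amplifies the gap.} Assume $\alpha\in\{\alpha_{\EO},\alpha_{\OAE}\}$. Suppose that $W$ $k$-simulates $K_t$ and that $\beta=\beta(W)<t$. Fix $\epsilon\in(0,1)$ and put
\[
\bar\alpha=\frac{\alpha C}{C-1},\qquad\eta=\min\Big\{1,\ t+\frac{\bar\alpha}{\epsilon}\Big\}.
\]
Let $(S,Y)$ be uniform. Let $\cX$ be the disjoint union of a \emph{clean} copy of $[C]$, a symbol $*$, and the output alphabet of $W$.
\begin{itemize}
\item In group $1$, $X$ is the clean symbol $Y$ with probability $1-\epsilon+\epsilon\eta$, and $X=*$ otherwise.
\item In every other group, $X$ is the clean symbol $Y$ with probability $1-\epsilon$, and $X\sim W(\cdot|Y)$ otherwise.
\end{itemize}

Let $P$ equal $K_{1-\epsilon+\epsilon\eta}$ in group $1$ and $K_{1-\epsilon+\epsilon t}$ in the other groups. For a partition $\pi$ with at most $k$ blocks, the following rule achieves $P^\pi$. On a clean symbol, it names the block of that symbol. On $*$, it names the block of a uniform label. On the alphabet of $W$, it applies $H^\pi$. So $P\in\cC_k$. Moreover, $\SP(P)=0$ and $\EO(P)=\OAE(P)=(1-1/C)\,\epsilon(\eta-t)\le\alpha$. Hence $P$ is feasible for $\FF_k(\bal)$.

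Now take any $Q$ that is feasible for $\FF(\bal)$, and a classifier that achieves it. Let $u\le1$ be the advantage of the classifier on the clean symbols, and let $u'\le\beta$ be its advantage on the output of $W$. Then $Q$ has advantage $(1-\epsilon+\epsilon\eta)u$ in group $1$ and $(1-\epsilon)u+\epsilon u'$ in the others. The other groups have total probability at least $1/2$, so
\begin{equation}\label{eq:loss}
\acc(P)-\acc(Q)\ge\Big(1-\frac1C\Big)\Big((1-\epsilon)(1-u)+\frac\epsilon2(t-\beta)\Big).
\end{equation}
Since $S$ and $Y$ are independent, $\OAE(Q)\le\EO(Q)$. Thus $\OAE(Q)\le\alpha$, which gives $\epsilon(\eta u-u')\le\bar\alpha$. It follows that
\begin{equation}\label{eq:amplify}
1-u\ge\frac{t-\beta}{\eta}\qquad\text{whenever }\eta=t+\bar\alpha/\epsilon .
\end{equation}

\paragraph{Lower bound.} Take $(W,t)$ from Lemma~\ref{lem:list} and $\epsilon=1/2$. Either \eqref{eq:amplify} applies or $\eta=1$. In both cases the right side of \eqref{eq:loss} is at least $(t-\beta)/(8\eta)$. Since $\eta\le t+4\alpha\le(1+4\alpha\sqrt{k})/\sqrt{k}$, we conclude that
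\[
\Gap_k(\bal)\ge\frac{c_0\,\delta}{32\,(1+\alpha\sqrt{k})}.
\]

\paragraph{Exact fairness.} Let $\alpha=0$, so that $\eta=t$ and \eqref{eq:amplify} applies. For $k\ge2$, take $W=W_C$ and $t$ from Lemma~\ref{lem:exclusion}. For $k=1$, take a constant channel and $t=1$. In both cases $\beta/t=(k-1)/(C-1)$. By \eqref{eq:loss} and \eqref{eq:amplify},
\[
\Gap_k(\bal)\ge(1-\epsilon)\Big(1-\frac1C\Big)\frac{C-k}{C-1}=(1-\epsilon)\delta .
\]
Letting $\epsilon\to0$ matches the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pieces}]
The case $\alpha=0$ follows from $\Gap_k(\bal)=1-k/C$. Let $\alpha>0$. By the upper bound, $k=\min\{C,\lceil49/(\alpha\varepsilon)^2\rceil\}$ suffices. Conversely, suppose that $k\le C/2$ and $\Gap_k(\bal)\le\varepsilon$. The lower bound gives $c/2\le\varepsilon+\varepsilon\alpha\sqrt{k}$. Since $\varepsilon\le c/4$, this implies $k\ge c^2/(4\alpha\varepsilon)^2$.
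\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}

\begin{proof}
Assume (i). The first chain in (ii) holds because the sets $\cC_k$ decrease and contain $U$. Proposition~\ref{prop:shrink} with $l=k+1$, together with \eqref{eq:metric}, gives $v_{k+1}\ge\frac{k-1}{k}v_k$. This is the second chain.

Assume (ii), and put $t_k=v_k/(1-1/C)\in[0,1)$. Let $(S,Y)$ be uniform on $[C]\times[C]$, and let $\bal=(1,1,0)$. Write $P^{(s)}$ for the $C\times C$ submatrix of $P$ that belongs to group $s$. The constraint $\OAE(P)=0$ says that all $P^{(s)}$ have the same advantage. We must arrange that the largest common advantage over $\cC_k$ is $t_k$.

If $t_2=0$, take $X$ constant. By Lemma~\ref{lem:blackwell}(i), every matrix in $\cC_2$ then has identical rows, and hence advantage $0$ in each group. Otherwise, (ii) shows that all $t_k$ are positive and that
\begin{equation}\label{eq:quasi}
\frac{t_k}{t_r}\le\max\Big\{1,\frac{r-1}{k-1}\Big\}\qquad(2\le k,r\le C).
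\end{equation}
Put $\beta_r=\beta(W_r)$ and $\eta_r=\epsilon\beta_r/t_r$, where $\epsilon\in(0,1-t_2]$ is small enough that every $\eta_r\le1$. Let $\cX$ be the disjoint union of a clean copy of $[C]$, a symbol $*$, and the alphabets of $W_2,\dots,W_C$.
\begin{itemize}
\item In group $1$, $X$ is the clean symbol $Y$ with probability $t_2$, and $X=*$ otherwise.
\item In group $r\ge2$, $X$ is the clean symbol $Y$ with probability $(1-\eta_r)t_2$, is drawn from $W_r(\cdot|Y)$ with probability $\epsilon$, and equals $*$ otherwise.
\end{itemize}
Fix $k\in\{2,\dots,C\}$.

\paragraph{The value $t_k$ is attained.} Each $W_r$ $k$-simulates a matrix of advantage $\beta_r\max\{1,\frac{r-1}{k-1}\}$. For $k\le r$ this is Lemma~\ref{lem:exclusion}, and for $k>r$ we use the matrix of an optimal rule. By \eqref{eq:quasi}, mixing with $U$ gives a matrix $M_r$ of advantage exactly $\beta_rt_k/t_r$ that $W_r$ still $k$-simulates. Define
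\begin{align*}
P^{(1)}&=t_2K_{t_k/t_2}+(1-t_2)U,\\
P^{(r)}&=(1-\eta_r)t_2K_{t_k/t_2}+\epsilon M_r+\big(1-(1-\eta_r)t_2-\epsilon\big)U\qquad(r\ge2).
\end{align*}
For a partition $\pi$ with at most $k$ blocks, we achieve $P^\pi$ by using $K^\pi_{t_k/t_2}$ on the clean symbols, $U^\pi$ on $*$, and the rule that produces $M_r^\pi$ on the alphabet of $W_r$. So $P\in\cC_k$. Group $1$ has advantage $t_k$, and group $r$ has advantage $(1-\eta_r)t_k+\epsilon\beta_rt_k/t_r=t_k$.

\paragraph{No larger value is attained.} Let $P\in\cC_k$ have advantage $u$ in every group. Consider the linear map
\[
G(P)=P^{(k)}-(1-\eta_k)P^{(1)} .
\]
Suppose that a column of a matrix has the form $(\E_\theta f(X))_\theta$. The contributions of the clean symbols cancel under $G$, so the corresponding column of the image is
\begin{equation}\label{eq:column}
\epsilon\,W_kf+(\eta_k-\epsilon)f(*)\mathbf{1},
\end{equation}
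where $f$ is restricted to the alphabet of $W_k$ in the first term. Applying this to all columns of a matrix $Q\in\cC$ gives
\begin{equation}\label{eq:trace}
\tr G(Q)\le\epsilon\big(1+(C-1)\beta_k\big)+\eta_k-\epsilon=\eta_k\big(1+(C-1)t_k\big).
\end{equation}

Let $R\in\cT(C|C)$ fix the labels in $[k]$ and send every other label to a uniform element of $[k]$. For $y>k$, row $y$ of $W_k$ is the average of its first $k$ rows, so $RW_k=W_k$. Also $R\mathbf{1}=\mathbf{1}$. Apply Lemma~\ref{lem:blackwell}(i) to the partitions $\{\{j\},[C]\setminus\{j\}\}$. It shows that every column of $G(P)$ has the form \eqref{eq:column}. Hence $RG(P)=G(P)$, and
\[
\eta_k\big(1+(C-1)u\big)=\tr G(P)=\tr\big(RG(P)\big)=\tr\big(G(P)R\big)=\tr G(PR).
\]
The matrix $R$ has $k$ nonzero columns, so $PR\in\cC$ by Lemma~\ref{lem:blackwell}(iii). Now \eqref{eq:trace} gives $u\le t_k$.
\end{proof}

\end{document}
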